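# A slicing proof of the general scenario bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Campi, Garatti and Ramponi bounded the violation probability of a decision that satisfies N independent, identically distributed constraints, in terms of the length of a sub-sample that reproduces the decision. This note proves their theorem, at full strength, in one paragraph, by slicing the failure event itself. The proof is much shorter than theirs. It also omits a step of the standard sample compression proof, which covers the failure event by auxiliary events attached to all sub-samples. The gain over that standard proof is modest: the central idea remains that of Littlestone and Warmuth, and no conceptually new proof is claimed. It is further shown that, for general decision procedures, the bound β on the failure probability cannot be lowered to β − β²/2.**

Keywords: Scenario approach, sample compression, non-convex optimization, generalization.

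## I. Introduction and goal of the note

A decision computed from data is often determined by a few of the observations. The others then serve as evidence that the decision is reliable, although they were never set aside for testing. The main theorem of [1] quantifies this evidence in the following setting.

Let $(\Delta,\mathcal D,\mathsf P)$ be a probability space and $\Theta$ an arbitrary set of *decisions*. Each $\delta\in\Delta$ imposes a constraint $\theta\in\Theta_\delta$, where $\Theta_\delta\subseteq\Theta$. A *procedure* is a family of maps $\mathcal A_m:\Delta^m\to\Theta$, $m=0,1,\ldots$, with $\mathcal A_0$ a constant. The arguments of these maps are called *scenarios*.

*Assumption 1:* The procedure respects the constraints it receives: $\mathcal A_m(\delta^{(1)},\ldots,\delta^{(m)})\in\Theta_{\delta^{(i)}}$ whenever $1\le i\le m$. □

The procedure need not optimize anything. It may depend on the order of the scenarios, and it may change its output when a satisfied constraint is added.

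### A. Goal of the note

Fix $N\ge1$, draw a *sample* $(\delta^{(1)},\ldots,\delta^{(N)})$ from the product measure $\mathsf P^N$, and let $\theta_N^*=\mathcal A_N(\delta^{(1)},\ldots,\delta^{(N)})$. For $I\subseteq\{1,\ldots,N\}$, write $\delta^I$ for the list of scenarios with index in $I$, in their original order.

*Definition 1:* A decision $\theta$ has *violation probability* $\mathsf V(\theta)=\mathsf P\{\delta:\theta\notin\Theta_\delta\}$. The set in braces is understood to belong to $\mathcal D$. □

Theorem 1 of [1] bounds the probability that $\mathsf V(\theta_N^*)>\varepsilon(s_N^*)$, where $s_N^*$ is the length of a sub-sample that reproduces $\theta_N^*$ and $\varepsilon(\cdot)$ is chosen in advance. The goal here is to prove it with as little apparatus as possible.

### B. Discussion of earlier results

The proof in [1, Section III] partitions $\Delta^N$ by the length of the selected sub-sample, and then by its indices. It introduces a decision and a cylinder set for every index set, intersects the cylinders with the cells of the partition, and integrates over their bases. This approach goes back to the convex theory [2].

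The shortest earlier proof known to me is the sample compression argument of Littlestone and Warmuth [3], also given in [4]. Versions with a data-dependent compression size appear in [5], [6], and the link with scenario optimization is studied in [7]. In the present notation, the argument has three steps.

1. For every $I$, selected or not, define $\theta_I=\mathcal A_{|I|}(\delta^I)$ and
$$G_I=\{\mathsf V(\theta_I)>\varepsilon(|I|)\ \text{ and }\ \theta_I\in\Theta_{\delta^{(j)}}\text{ for all }j\notin I\}.\tag{1}$$
Check that these sets cover the failure event, and apply the union bound.
2. Freeze $\delta^I$ and use independence to bound $\mathsf P^N(G_I)$.
3. Add the bounds.

Sharper results are available for procedures with more structure. See [8] for non-degenerate optimization problems and [9] for rules of LP type. These results do not cover all procedures satisfying Assumption 1.

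### C. The approach of this note

Step 1 can be left out. The failure event is already divided into disjoint pieces by the selected index set, and the freezing in step 2 can be applied directly to each piece. No auxiliary decision, covering event or cylinder is then needed.

Omitting this step changes what is proved along the way. The standard argument establishes a stronger statement, simultaneous over all sub-samples, and for this it presupposes that the sets (1) are measurable. The Appendix gives an example in which the hypotheses of the theorem hold and that stronger statement is false.

The simplification goes no further than this. Freezing the retained scenarios is the idea of [3], and the division by index set is in [1], [2]. The proof below is what remains of those arguments once the auxiliary objects are removed. It uses fewer constructions than the standard proof, but a reader who counts only ideas should regard the two as equally simple.

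### D. Structure of the note

Section II states the theorem and Section III contains its entire proof. Section IV examines how much the proof loses. Neither Section IV nor the Appendix is needed for the theorem.

## II. The generalization result

*Definition 2:* The list $\delta^I$ is a *support sub-sample* if $\mathcal A_{|I|}(\delta^I)=\theta_N^*$. □

Let $\mathcal B_N$ be any rule that assigns to each sample the index set of a support sub-sample, not necessarily a minimal one, and put $s_N^*=|\mathcal B_N|$. As in [1], $\mathcal B_N$ and $\mathsf V(\theta_N^*)$ are taken to be random variables on $\Delta^N$. No further measurability is required.

*Theorem 1 (Campi, Garatti and Ramponi [1]):* Let $\beta\in(0,1)$, and let $\varepsilon:\{0,\ldots,N\}\to[0,1]$ satisfy
$$\varepsilon(N)=1,\qquad \sum_{k=0}^{N-1}\binom Nk(1-\varepsilon(k))^{N-k}=\beta.\tag{2}$$
Under Assumption 1, whatever the procedure, the rule $\mathcal B_N$ and the probability $\mathsf P$,
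$$\mathsf P^N\{\mathsf V(\theta_N^*)>\varepsilon(s_N^*)\}\le\beta.\tag{3}$$
□

*Remark 1:* The only outside fact used is Fubini's theorem for events. If $k<N$ coordinates of an event $E\subseteq\Delta^N$ are frozen, the values of the other coordinates that give a point of $E$ form a *slice* of $E$. Then $\mathsf P^N(E)$ is the average of the $\mathsf P^{N-k}$-probabilities of the slices. For $k=0$, the only slice is $E$ itself. □

## III. Proof of Theorem 1

Let $E_I$ be the event that $\mathcal B_N=I$ and $\mathsf V(\theta_N^*)>\varepsilon(k)$, where $k=|I|$. It is empty for $k=N$, since $\varepsilon(N)=1$. For $k<N$, freeze $\delta^I$ and consider a nonempty slice of $E_I$. By Definition 2, all samples in this slice give the same decision $\theta$. By Assumption 1, their $N-k$ free scenarios all lie in $\{\delta:\theta\in\Theta_\delta\}$, a set of probability $1-\mathsf V(\theta)<1-\varepsilon(k)$. Thus every slice, and hence $E_I$ itself, has probability at most $(1-\varepsilon(k))^{N-k}$. Adding over $I$ and using (2) gives (3). □

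## IV. Examples: how much the proof loses

The proof encloses each slice in a Cartesian power of one set. The examples below show that, without further assumptions, a more elaborate argument could gain almost nothing. In both, decisions are measurable subsets of $\Delta$ and $\Theta_\delta=\{\theta:\delta\in\theta\}$, so that $\mathsf V(\theta)=1-\mathsf P(\theta)$.

### A. Points on a circle

The first example is a classical computation on random arcs [10]. Let $\mathsf P$ be uniform on $\Delta=\mathbb R/\mathbb Z$, and fix $N\ge2$ and $0<r<q<1/2$. Set $\varepsilon(1)=1-q$ and $\varepsilon(k)=1$ for $k\ne1$, so that $\beta=Nq^{N-1}<1$.

The procedure looks for the first $i$ such that the arc $[\delta^{(i)},\delta^{(i)}+r]$ contains all the scenarios it has received. It returns that arc, with support $\{i\}$. If there is no such $i$, it returns $\Delta$, with the whole sample as support.

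Since $2r<1$, two indices can both qualify only if their scenarios coincide, which has probability zero. Each index qualifies with probability $r^{N-1}$, and each arc has violation probability $1-r>\varepsilon(1)$. The failure probability is therefore $Nr^{N-1}$, which tends to $\beta$ as $r\uparrow q$. For this $\varepsilon(\cdot)$, bound (3) cannot be lowered at all.

### B. Arbitrary violation levels

*Proposition 1:* For all $N\ge1$, $\beta\in(0,1)$ and $\varepsilon(\cdot)$ as in Theorem 1, there are a finite probability space, a procedure satisfying Assumption 1 and a rule $\mathcal B_N$ such that
$$\mathsf P^N\{\mathsf V(\theta_N^*)>\varepsilon(s_N^*)\}>1-e^{-\beta}>\beta-\beta^2/2.$$
□

*Proof:* The procedure is chosen at random, as in the standard random coding method. Put $q_k=1-\varepsilon(k)$ and $K=\{k<N:q_k>0\}$, which is nonempty by (2). Let $\mathsf P$ be uniform on $\Delta=\{1,\ldots,M\}$, with $M$ so large that
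$$n_k:=\lfloor q_kM\rfloor-k-1\ge N\qquad\text{for all }k\in K.$$
For each $k\in K$ and each list $x\in\Delta^k$, choose independently a uniformly distributed $n_k$-element set $R_x\subseteq\Delta$. Let $\mathcal A_k(x)$ consist of $R_x$ and the entries of $x$. This set has fewer than $q_kM$ elements, so its violation probability exceeds $\varepsilon(k)$. For $m\notin K\cup\{N\}$, put $\mathcal A_m\equiv\Delta$.

Given a sample, say that $I$ *succeeds* if $|I|\in K$ and $\delta^{(j)}\in R_{\delta^I}$ for all $j\notin I$. If some set succeeds, let $\mathcal B_N$ be the first such $I$ in a fixed order, and let $\mathcal A_N$ return $\mathcal A_{|I|}(\delta^I)$. Otherwise, let $\mathcal B_N=\{1,\ldots,N\}$ and let $\mathcal A_N$ return $\Delta$. Assumption 1 holds, $\mathcal B_N$ selects a support sub-sample, and failure occurs whenever some set succeeds.

Fix a sample with distinct entries. Its sub-samples $\delta^I$ are distinct lists, so the successes of different index sets are independent under the random choice of the $R_x$. A set of size $k\in K$ succeeds with probability
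$$p_k=\prod_{j=0}^{N-k-1}\frac{n_k-j}{M-j},$$
which tends to $q_k^{N-k}$ as $M\to\infty$. Averaged over the choice of the $R_x$, the failure probability is thus at least
$$\mathsf P^N\{\text{all entries are distinct}\}\cdot\Big(1-\prod_{k\in K}(1-p_k)^{\binom Nk}\Big).$$
As $M\to\infty$, this tends to
$$1-\prod_{k\in K}\big(1-q_k^{N-k}\big)^{\binom Nk}>1-e^{-\beta},$$
where the inequality follows from (2) and from $1-t<e^{-t}$ for $t>0$. For large $M$, some choice of the sets $R_x$ therefore has failure probability above $1-e^{-\beta}$. Finally, $e^{-\beta}<1-\beta+\beta^2/2$. □

*Remark 2:* Proposition 1 concerns general procedures. It does not assert that (3) is nearly tight for optimization programs, for which see [8], [9]. □

## Appendix

This appendix justifies the comparison made in Section I-C. It adapts Sierpiński's well-ordering example, whose use in learning theory is discussed in [11], [12]. The example is pathological, and serves only to separate what the two proofs require.

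Let $\Delta=\Theta$ be the set of countable ordinals. Let $\mathcal D$ consist of the countable subsets, with probability $0$, and their complements, with probability $1$. Put $\Theta_\delta=\{\theta:\theta\ge\delta\}$, let $\mathcal A_m$ return the largest scenario, and let $\mathcal A_0=0$. Assumption 1 holds. Each set $\{\delta:\delta\le\theta\}$ is countable, so $\mathsf V\equiv1$. Take $N\ge2$ and any $\varepsilon(\cdot)$ as in Theorem 1 with $\varepsilon(1)<1$.

First let $\mathcal B_N\equiv\{1,\ldots,N\}$. Both $\mathcal B_N$ and $\mathsf V(\theta_N^*)$ are constant, so the hypotheses of Theorem 1 hold and Section III applies. However, every sample belongs to the set $G_{\{i\}}$ of (1), where $i$ is the position of a largest scenario. Hence $\bigcup_IG_I=\Delta^N$, and the intermediate statement $\mathsf P^N(\bigcup_IG_I)\le\beta$ of the standard proof is false. That proof does not apply here, because the sets $G_I$ are not all measurable.

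Now let $\mathcal B_N$ select only the first position of the largest scenario. Then $s_N^*\equiv1$ and failure occurs for every sample. All hypotheses other than the measurability of $\mathcal B_N$ still hold. That hypothesis, used in Section III to make each $E_I$ an event, therefore cannot simply be dropped.

## References

[1] M.C. Campi, S. Garatti, and F.A. Ramponi. A general scenario theory for nonconvex optimization and decision making. *IEEE Transactions on Automatic Control*, 63(12):4067–4078, 2018.

[2] G.C. Calafiore and M.C. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5):742–753, 2006.

[3] N. Littlestone and M.K. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[4] S. Floyd and M.K. Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21:269–304, 1995.

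[5] T. Graepel, R. Herbrich, and J. Shawe-Taylor. PAC-Bayesian compression bounds on the prediction error of learning algorithms for classification. *Machine Learning*, 59:55–76, 2005.

[6] J. Langford. Tutorial on practical prediction theory for classification. *Journal of Machine Learning Research*, 6:273–306, 2005.

[7] K. Margellos, M. Prandini, and J. Lygeros. On the connection between compression learning and scenario based optimization. arXiv:1403.0950, 2014.

[8] M.C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167(1):155–189, 2018.

[9] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[10] W.L. Stevens. Solution to a geometrical problem in probability. *Annals of Eugenics*, 9:315–320, 1939.

[11] V. Pestov. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. arXiv:1104.2097, 2011.

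[12] S. Ben-David. 2 notes on classes with Vapnik-Chervonenkis dimension 1. arXiv:1507.05307, 2015.
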